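\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\dist}{dist}

\title{Asymptotic equivalence of the averaged alternating modified reflections method and Dykstra's algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For any two intersecting closed convex sets in a Hilbert space, we prove that the averaged alternating modified reflections (AAMR) method with parameters $\alpha,\beta$ follows the path of Dykstra's algorithm at exactly $\alpha\beta/(1-\beta)$ times its speed. The error estimate needs no constraint qualification, is uniform in time, and is optimal in the parameters. In particular, the $N$th Dykstra iterate can be computed to a fixed relative accuracy with $O(\sqrt N)$ projections. We then bound the convergence rate from above and below on each individual problem, and deduce that the usual constraint qualification is equivalent to a rate of convergence. Finally, we show that norm convergence of the AAMR iteration from all starting points is independent of the parameters, and that it fails for two cones with a common interior point.
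\end{abstract}

\noindent{\bf Keywords:} averaged alternating modified reflections method, Dykstra's algorithm, best approximation problem, rate of convergence, strong CHIP, norm convergence\\

\noindent{\bf MSC2020:} 47H09, 47J25, 41A25, 90C25

\section{Introduction}
Throughout, $H$ is a real Hilbert space, $A,B\subset H$ are closed and convex, $A\cap B\neq\emptyset$, and $q\in H$. The best approximation problem is
\begin{equation}\label{BAP}
\mbox{minimize}\quad\|u-q\|\quad\mbox{subject to}\quad u\in A\cap B.
\end{equation}
We write $u^*$ for its solution and $d=\|u^*-q\|$ for its value.

The classical way to solve (\ref{BAP}) using only the metric projections $P_A$ and $P_B$ is Dykstra's algorithm. After one of its two correction terms is eliminated, it reads
\begin{equation}\label{Dyk}
\nu_0=0,\qquad \xi_k=P_A(q-\nu_k),\qquad \nu_{k+1}=(I-P_B)(\xi_k+\nu_k).
\end{equation}
Boyle and Dykstra \cite{BD} proved that $\xi_k\to u^*$. A more recent alternative is the {\it averaged alternating modified reflections} (AAMR) method of Arag\'on Artacho and Campoy \cite{AC}. Given $x_0\in H$, $\alpha\in(0,1]$ and $\beta\in(0,1)$, it generates
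\begin{equation}\label{AAMR}
\left\{\begin{array}{l}
y_n=P_A(x_n+q),\\
x_{n+1}=(1-\alpha)x_n+\alpha(2\beta P_{B-q}-I)(2\beta P_{A-q}-I)(x_n).
\end{array}\right.
\end{equation}
We allow the endpoint $\alpha=1$, because $\alpha=1$, $\beta=1/2$, $x_0=0$ gives (\ref{Dyk}), with $x_n=-\nu_n$ and $y_n=\xi_n$.

The known theory of (\ref{AAMR}) rests on the constraint qualification
\begin{equation}\label{CQ}
q-u^*\in N_A(u^*)+N_B(u^*),
\end{equation}
where $N_A$ and $N_B$ are the normal cones. For $\alpha<1$ and under (\ref{CQ}), $\{x_n\}$ converges weakly and $y_n\to u^*$. If the sets are affine, $\{x_n\}$ also converges in norm. When (\ref{CQ}) fails, $\|x_n\|\to\infty$ \cite[Theorem 4.1]{AC}. Matsushita \cite{M} measured progress by the residual
\[
r(x_n)=\dist(y_n,B)
\]
and obtained $r(x_n)=o(1/\sqrt n)$ under (\ref{CQ}). He also proved finite termination of a variant when $B$ is a cone and $A\cap{\rm int}B\neq\emptyset$. The exact effect of $\alpha$ and $\beta$ on the speed is known for two subspaces of a Euclidean space \cite{AC2}.

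The AAMR method is a relaxed Peaceman--Rachford method \cite{ACT}, so general results on splitting, such as \cite{DY,RLY}, apply to it. For Dykstra's algorithm, rates are known for polyhedra \cite{DH}, when a dual solution exists \cite{Pang}, and for certain structured sets \cite{WP}. These rates are upper bounds obtained under regularity assumptions. A relation between Dykstra's algorithm and splitting methods when one set is a subspace is given in \cite{Tib}, but in general their iterates differ \cite{MZ}.

This leaves three questions for general convex sets. How are the two methods related, and what do $\alpha$ and $\beta$ do? What is the actual rate on a given problem, and does a rate force a constraint qualification? Does $\{x_n\}$ converge in norm?

For the first question, put
\[
\tau=\frac{\alpha\beta}{1-\beta}.
\]
We show that one AAMR step is worth exactly $\tau$ Dykstra steps: with an absolute constant $C$,
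\[
\int_0^\infty\|y_{\fl{s/\tau}}-\xi_{\fl{s}}\|^2\,ds\le C\,\frac{(\|x_0\|+d)^2}{(1-\beta)^2}.
\]
This holds however slowly the two methods converge. Since $\tau$ can be large, the AAMR method can be used to skip ahead along Dykstra's path, reaching step $N$ in $O(\sqrt N)$ iterations.

For the second question, let $u_t$ be the solution of the penalized problem
\begin{equation}\label{Pen}
\mbox{minimize}\quad\|u-q\|^2+t\dist(u,B)^2\quad\mbox{subject to}\quad u\in A\qquad(t>0),
\end{equation}
and let $\varepsilon_t=\dist(u_t,B)$. This number depends only on $A$, $B$ and $q$. For every run of (\ref{AAMR}) we find a constant $C$ with
\[
r(x_n)\le C\Big(\varepsilon_n+\frac1n\Big)\qquad\mbox{and}\qquad
\varepsilon_n\le\frac Cn\Big(1+\sum_{k<n}r(x_k)\Big).
\]
Estimates in both directions yield converse theorems. In particular, (\ref{CQ}) holds if and only if the mean of $y_0,\dots,y_{n-1}$ is within $O(1/n)$ of $B$. They also give exact exponents for degenerate matrix approximation problems.

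For the third question, we prove that if (\ref{AAMR}) converges in norm from every $x_0$ for one pair $(\alpha,\beta)$, then it does so for all pairs. Together with Hundal's example \cite{Hundal}, this gives a negative answer for all parameters, even under the cone and interior-point assumptions of \cite{M}.

Section 2 collects preliminaries. Sections 3, 4 and 5 treat the three questions in turn, and Section 6 concludes.

\section{Basic definitions and preliminaries}
We write $\Delta s_n=s_{n+1}-s_n$ for forward differences. The notation $s_n\asymp s_n'$ means that $s_n/s_n'$ lies between two positive constants for all large $n$. It is used in the same way for functions of $\delta\downarrow0$.

Let $S\subset H$ be nonempty, closed and convex. We use the following standard facts \cite{BC}. The projection is firmly nonexpansive,
\[
\pair{v-v'}{P_Sv-P_Sv'}\ge\|P_Sv-P_Sv'\|^2,
\]
and $P_S(P_Sv+\lambda(v-P_Sv))=P_Sv$ for $\lambda\ge0$. The function
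\[
f_S(v)=\max_{u\in S}\big(\pair vu-\tfrac12\|u\|^2\big)
\]
is convex, the maximum is attained at $P_Sv$, and $\nabla f_S=P_S$. Moreover,
\begin{equation}\label{fS}
f_S(v)\ge\pair vu-\tfrac12\|u\|^2+\tfrac12\|u-P_Sv\|^2\qquad(u\in S).
\end{equation}

The mapping $T:x_n\mapsto x_{n+1}$ in (\ref{AAMR}) has the following properties.
\begin{itemize}
\item[(T1)] $T$ is nonexpansive. Its fixed point set does not depend on $\alpha\in(0,1]$, and is nonempty if and only if (\ref{CQ}) holds \cite[Proposition 3.1, Remark 3.2, Corollary 3.1]{AC}.
\item[(T2)] If $\{x_n\}$ is bounded, then $T$ has a fixed point \cite{BP}.
\item[(T3)] If $T$ has a fixed point and $\Delta x_n\to0$, then $\{x_n\}$ converges weakly to a fixed point \cite{Opial}.
\end{itemize}
Condition (\ref{CQ}) holds for every $q$ exactly when $\{A,B\}$ has the {\it strong conical hull intersection property} (strong CHIP), that is, $N_{A\cap B}=N_A+N_B$ on $A\cap B$ \cite[Proposition 4.1]{AC}.

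Replacing $A,B$ by $A-q,B-q$ leaves $x_n$ and $\nu_k$ unchanged and translates $y_n$, $\xi_k$ and $u^*$. We therefore assume $q=0$ in all lemmas and proofs, except when discussing specific examples. Put
\[
\gamma=\frac{\beta}{1-\beta},\qquad\sigma=1+\gamma=\frac1{1-\beta},\qquad h=2\alpha\gamma=2\tau,\qquad t_n=nh,
\]
and
\[
z_n=P_B(2\beta y_n-x_n),\qquad p_n=y_n-z_n,\qquad\rho_n=\|p_n\|,\qquad w_n=\sigma x_n-\gamma y_n.
\]
Then
\begin{equation}\label{step}
x_{n+1}=x_n-2\alpha\beta p_n\qquad\mbox{and}\qquad r(x_n)\le\rho_n.
\end{equation}
The change of variable $x\mapsto w=\sigma x-\gamma P_Ax$ is a Lipschitz bijection of $H$, with Lipschitz inverse $w\mapsto(1-\beta)w+\beta P_Aw$.

\begin{lemma}\label{Ldual}
For every $n\ge0$,
\begin{equation}\label{dual}
y_n=P_Aw_n,\qquad z_n=P_B(\gamma p_n-w_n),\qquad\Delta w_n=-hp_n-\gamma\Delta y_n,
\end{equation}
and
\begin{equation}\label{mono}
\|\Delta y_n\|^2+\|\Delta z_n\|^2\le\pair{\Delta y_n}{\Delta w_n}+\|\Delta z_n\|^2\le\tau(\rho_n^2-\rho_{n+1}^2).
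\end{equation}
In particular, $\{\rho_n\}$ is nonincreasing.
\end{lemma}
\begin{proof}
We have $w_n=y_n+\sigma(x_n-y_n)$ and $\gamma p_n-w_n=z_n+\sigma(2\beta y_n-x_n-z_n)$. This proves the first two identities, and the third follows from (\ref{step}). By firm nonexpansiveness,
\[
\pair{\Delta y_n}{\Delta w_n}\ge\|\Delta y_n\|^2,\qquad
\pair{\Delta z_n}{\gamma\Delta p_n-\Delta w_n}\ge\|\Delta z_n\|^2.
\]
The two left-hand sides add up to
\[
-h\pair{\Delta p_n}{p_n}-\gamma\|\Delta p_n\|^2=\tau(\rho_n^2-\rho_{n+1}^2)-(1-\alpha)\gamma\|\Delta p_n\|^2,
\]
which gives (\ref{mono}).
\end{proof}

All the iterations will be compared with one differential equation, which contains neither $\alpha$ nor $\beta$. Define the dual function
\[
F(v)=d^2+f_A(v)+f_B(-v),\qquad\nabla F(v)=P_Av-P_B(-v).
\]
Clearly $F(0)\le d^2$, and (\ref{fS}) with $u=u^*$ gives
\begin{equation}\label{Fpos}
F(v)\ge\tfrac12\|P_Av-u^*\|^2+\tfrac12\|P_B(-v)-u^*\|^2.
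\end{equation}
A {\it trajectory} is a solution $v:[0,\infty)\to H$ of
\begin{equation}\label{flow}
\dot v(t)=-\nabla F(v(t)).
\end{equation}
Since $\nabla F$ is Lipschitz, exactly one trajectory starts at each point. We write
\[
a(t)=P_Av(t),\qquad b(t)=P_B(-v(t)),\qquad\pi(t)=a(t)-b(t).
\]
These functions are locally Lipschitz, hence differentiable almost everywhere. The next lemma consists of standard gradient flow estimates; compare \cite{Brezis}.

\begin{lemma}\label{Lflow}
Let $v$ be a trajectory, let $F_0=F(v(0))$, and let $0\le s\le t$.
\begin{itemize}
\item[{\rm(i)}] $\int_0^\infty\|\pi\|^2\le F_0$, \ $\|v(t)-v(s)\|^2\le(t-s)F_0$, and $\|a(t)-a(s)\|^2\le8F_0$. The functions $a$ and $b$ are bounded.
\item[{\rm(ii)}] $\|\pi\|$ is nonincreasing, $t\|\pi(t)\|^2\le F_0$, and $\int_t^\infty\|\dot a\|^2\le\frac12\|\pi(t)\|^2$.
\item[{\rm(iii)}] For any other trajectory $\tilde v$, with associated functions $\tilde a,\tilde b$,
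\[
\|v(t)-\tilde v(t)\|^2+2\int_0^t\big(\|a-\tilde a\|^2+\|b-\tilde b\|^2\big)\le\|v(0)-\tilde v(0)\|^2.
\]
\item[{\rm(iv)}] $\|v(s)-v(t)\|\le\|v(0)-v(t)\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from $\frac d{dt}F(v)=-\|\pi\|^2$, the Cauchy--Schwarz inequality and (\ref{Fpos}). Firm nonexpansiveness gives
\[
\pair{\nabla F(u)-\nabla F(u')}{u-u'}\ge\|P_Au-P_Au'\|^2+\|P_B(-u)-P_B(-u')\|^2.
\]
This proves (iii). Applied to difference quotients of $v$, it gives $-\pair{\dot\pi}{\pi}\ge\|\dot a\|^2$ almost everywhere, and (ii) follows. Finally, by convexity,
$\frac d{ds}\frac12\|v(s)-v(t)\|^2\le F(v(t))-F(v(s))\le0$, which proves (iv).
\end{proof}

\section{Comparison result}
In this section $C$ denotes an absolute constant, whose value may change from line to line. We begin by showing that the AAMR method stays close to (\ref{flow}) for all time, although its step $h$ need not be small.

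\begin{proposition}\label{Pcomp}
Let $v$ be any trajectory, and put
\[
D^2=\|w_0-v(0)\|^2+\sigma^2\|y_0-a(0)\|^2+\sigma^2F(v(0)).
\]
Then
\[
\sup_{t\ge0}\|w_{\fl{t/h}}-v(t)\|^2+\int_0^\infty\big(\|y_{\fl{t/h}}-a(t)\|^2+\|z_{\fl{t/h}}-b(t)\|^2\big)\,dt\le CD^2.
\]
\end{proposition}
\begin{proof}
{\it Step 1: one iteration against a fixed vector.}
For $u\in H$ put $\pi=\nabla F(u)$ and
\begin{gather*}
W_n=w_n-u,\qquad Y_n=y_n-P_Au,\qquad Z_n=z_n-P_B(-u),\\
E_n(u)=\|W_n\|^2+\gamma^2\|Y_n\|^2,\qquad c_n(u)=\pair{W_n}{Y_n},\qquad c_n'(u)=\pair{\gamma p_n-W_n}{Z_n}.
\end{gather*}
By (\ref{dual}) and firm nonexpansiveness,
\begin{equation}\label{cn}
\|Y_n\|^2\le c_n\le\frac{E_n}{2\gamma},\qquad\|Z_n\|^2\le c_n'.
\end{equation}
Let $X_n=W_n+\gamma Y_n$. Then $X_{n+1}=X_n-hp_n$ and $E_n=\|X_n\|^2-2\gamma c_n$. Since $p_n=\pi+Y_n-Z_n$, we have
\[
\pair{Y_n-Z_n}{X_n}=c_n+c_n'+\gamma\|Y_n-Z_n\|^2-\gamma\pair\pi{Z_n}.
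\]
Consequently,
\begin{align*}
\frac{\|X_{n+1}\|^2-\|X_n\|^2}h
={}&-\pair\pi{X_n+X_{n+1}}-\pair{Y_n-Z_n}{2X_n-hp_n}\\
={}&-\pair\pi{X_n+X_{n+1}}-2c_n-2c_n'-(2\gamma-h)\|Y_n-Z_n\|^2\\
&+2\gamma\pair\pi{Z_n}+h\pair\pi{Y_n-Z_n}.
\end{align*}
As $h=2\alpha\gamma\le2\gamma$, it follows that
\begin{align}
\frac{E_{n+1}-E_n}h\le{}&-\pair\pi{W_n+W_{n+1}}+\Big(\frac1\alpha-2\Big)c_n-\frac1\alpha c_{n+1}-2c_n'\notag\\
&+\gamma\pair\pi{(2\alpha-1)Y_n-Y_{n+1}+(2-2\alpha)Z_n}.\label{one}
\end{align}
We also note that
\begin{equation}\label{Wdiff}
W_n-W_{n+1}=h\pi+\gamma\big((2\alpha-1)Y_n+Y_{n+1}-2\alpha Z_n\big).
\end{equation}

{\it Step 2: moving the vector along a trajectory.}
Let $u=u(t)$ be a trajectory, and in this step let $a$ and $\pi$ refer to it. For $t=t_n+\theta h$ with $0\le\theta\le1$, define
\[
U(t)=(1-\theta)E_n(u(t))+\theta E_{n+1}(u(t)).
\]
The function $U$ is locally Lipschitz, and almost everywhere
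\[
\dot U=\frac{E_{n+1}-E_n}h+2\pair\pi{(1-\theta)W_n+\theta W_{n+1}}-2\gamma^2\pair{\dot a}{(1-\theta)Y_n+\theta Y_{n+1}}.
\]
Insert (\ref{one}). The inner products of $\pi$ with $W_n$ and $W_{n+1}$ combine into $(1-2\theta)\pair\pi{W_n-W_{n+1}}$. By (\ref{Wdiff}), the sum of all inner products with $\pi$ is then
\[
(1-2\theta)h\|\pi\|^2+2\gamma\pair\pi{(1-\theta)(2\alpha-1)Y_n-\theta Y_{n+1}+(1-2\alpha(1-\theta))Z_n}.
\]
The three coefficients inside the last inner product lie in $[-1,1]$. With $\omega=\gamma\|\pi\|+\gamma^2\|\dot a\|$, we obtain
\[
\dot U\le h\|\pi\|^2+2\omega\big(\|Y_n\|+\|Y_{n+1}\|+\|Z_n\|\big)+\Big(\frac1\alpha-2\Big)c_n-\frac1\alpha c_{n+1}-2c_n'.
\]
By (\ref{cn}), the second term is at most $5\omega^2+\frac12c_n+\frac12c_{n+1}+c_n'$. Put $\mu=\max\{1/\alpha-3/2,\,0\}$. Then $1/\alpha-1/2\ge\mu+1/2$, and hence
\begin{equation}\label{diff}
\dot U+(\mu+\tfrac12)c_{n+1}+\|Z_n\|^2\le\mu c_n+h\|\pi\|^2+5\omega^2.
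\end{equation}

{\it Step 3: averaging over time shifts.}
To remove the term $\mu c_n$, we apply (\ref{diff}) to all of the trajectories
\[
v_j(t)=v(\sigma^2+jh+t),\qquad j=0,1,2,\dots.
\]
Put $F_0=F(v(0))$ and $D_j^2=(1+jh/\sigma^2)D^2$. Note that
\begin{equation}\label{par}
\max\{h,\mu h\}\le2\gamma\le\sigma^2/2.
\end{equation}
Along $v_j$, Lemma \ref{Lflow} gives $\int_0^\infty\|\pi\|^2\le F_0$ and $\int_0^\infty\|\dot a\|^2\le F_0/(2\sigma^2)$. The integral of $h\|\pi\|^2+5\omega^2$ is therefore at most $15\sigma^2F_0\le15D^2$. Lemma \ref{Lflow}(i) also gives
\begin{equation}\label{init}
\|v_j(0)-v(0)\|^2\le D_j^2,\qquad E_0(v_j(t))\le CD_j^2\quad(0\le t\le h).
\end{equation}
By (\ref{cn}), (\ref{par}) and (\ref{init}),
\begin{equation}\label{c0}
(1+\mu)\int_0^hc_0(v_j(t))\,dt\le CD_j^2.
\end{equation}

Fix an integer $M\ge1$ and set
\[
J_j=\int_0^{t_M}c_{\fl{t/h}+1}(v_j(t))\,dt,\qquad
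Q=\|w_M-v(t_M)\|^2+\int_0^{t_M}\|z_{\fl{t/h}}-b(t)\|^2dt.
\]
Let $Q_j$ be defined like $Q$, with $v_j$ in place of $v$. Lemma \ref{Lflow}(iii) and (\ref{init}) give $Q\le2Q_j+2D_j^2$. Since $v_j(t+h)=v_{j+1}(t)$ and $c_n\ge0$,
\begin{equation}\label{shift}
\int_0^{t_M}c_{\fl{t/h}}(v_j(t))\,dt\le\int_0^hc_0(v_j(t))\,dt+J_{j+1}.
\end{equation}
Integrating (\ref{diff}) along $v_j$ over $[0,t_M]$ now yields
\begin{equation}\label{rec}
\tfrac12Q+(\mu+\tfrac12)J_j\le\mu J_{j+1}+CD_j^2.
\end{equation}

Let $\lambda=\mu/(\mu+\frac12)\in[0,1)$. Multiply (\ref{rec}) by $(1-\lambda)\lambda^{j-1}$, with $0^0=1$, and sum over $j\ge1$. For fixed $M$ we have $J_j=O(j)$ by (\ref{cn}) and Lemma \ref{Lflow}(i), so the terms containing $J_j$ telescope. Since $\sum_{j\ge1}j(1-\lambda)\lambda^{j-1}=2\mu+1$, (\ref{par}) gives
\[
\tfrac12Q+\tfrac12J_1\le C\Big(1+\frac{(2\mu+1)h}{\sigma^2}\Big)D^2\le CD^2.
\]
By (\ref{cn}), (\ref{c0}) and (\ref{shift}) with $j=0$,
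\[
\int_0^{t_M}\|y_{\fl{t/h}}-P_Av_0(t)\|^2dt\le CD^2.
\]
Lemma \ref{Lflow}(iii) and (\ref{init}) allow us to replace $P_Av_0(t)$ by $a(t)$ here. Finally, $M$ is arbitrary, and $\|v(t)-v(t_n)\|^2\le hF_0\le D^2$ for $t\in[t_n,t_{n+1}]$. This completes the proof.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{Main1}
Let $A\cap B\ne\emptyset$, $q,x_0\in H$, $\alpha\in(0,1]$, $\beta\in(0,1)$ and $\tau=\alpha\beta/(1-\beta)$. The sequences (\ref{Dyk}) and (\ref{AAMR}) have the following properties.
\begin{itemize}
\item[{\rm(i)}] With an absolute constant $C$,
\[
\int_0^\infty\|y_{\fl{s/\tau}}-\xi_{\fl s}\|^2\,ds\le C\,\frac{(\|x_0\|+d)^2}{(1-\beta)^2}.
\]
\item[{\rm(ii)}] $\sum_n\|y_n-\xi_{\fl{\tau n}}\|^2<\infty$ and $\|y_n-\xi_{\fl{\tau n}}\|=o(n^{-1/4})$.
\item[{\rm(iii)}] The sequence $\{x_n+2(1-\beta)\nu_{\fl{\tau n}}\}$ is bounded.
\end{itemize}
\end{theorem}
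\begin{proof}
Let $v$ be the trajectory with $v(0)=0$. We have $\|y_0-a(0)\|\le\|x_0\|$, $\|a(0)\|\le d$ and $F(0)\le d^2$. Thus $D\le C\sigma(\|x_0\|+d)$ in Proposition \ref{Pcomp}. The proposition also applies to Dykstra's algorithm, for which $h=\sigma=2$ and $D\le Cd$. The triangle inequality and the substitution $t=2s$ prove (i).

We record some further consequences. Since $\int_0^\infty\|\pi\|^2\le d^2$, Proposition \ref{Pcomp} gives
\begin{equation}\label{sumrho}
h\sum_{n\ge0}\rho_n^2\le C\sigma^2(\|x_0\|+d)^2.
\end{equation}
By monotonicity, $\rho_n=o(n^{-1/2})$ and $\|\pi(t)\|=o(t^{-1/2})$. Since $a$ and $b$ are bounded and $\sigma x_n=w_n+\gamma y_n$, the proposition also shows that
\begin{equation}\label{bdd}
\{y_n\},\quad\{z_n\}\quad\mbox{and}\quad\{\sigma x_n-v(t_n)\}\quad\mbox{are bounded}.
\end{equation}

Let $e_n=y_n-a(t_n)$. On $[t_n,t_{n+1}]$ we have $\|a(t)-a(t_n)\|\le h\|\pi(t_n)\|$, and $\sum_n\|\pi(t_n)\|^2<\infty$. Hence $\sum_n\|e_n\|^2<\infty$. By (\ref{mono}) and Lemma \ref{Lflow}(ii),
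\[
\sum_{k\ge n}\|\Delta y_k\|^2\le\tau\rho_n^2,\qquad
\sum_{k\ge n}\|a(t_{k+1})-a(t_k)\|^2\le\tau\|\pi(t_n)\|^2.
\]
Writing $\|e_n\|^2=-\sum_{k\ge n}\pair{\Delta e_k}{e_k+e_{k+1}}$, we obtain
\begin{equation}\label{point}
\|e_n\|^2\le2\sqrt\tau\,\big(\rho_n+\|\pi(t_n)\|\big)\Big(\sum_{k\ge n}\|e_k\|^2\Big)^{1/2}.
\end{equation}
In particular, $\|e_n\|=o(n^{-1/4})$.

The same conclusions hold for Dykstra's algorithm. That is, $\|\xi_k-a(2k)\|$ is square summable and is $o(k^{-1/4})$, and $\{2\nu_k+v(2k)\}$ is bounded. For $k=\fl{\tau n}$,
\[
\|a(t_n)-a(2k)\|\le\|v(t_n)-v(2k)\|\le2\|\pi(2k)\|.
\]
Each $k$ arises from at most $\lceil1/\tau\rceil$ values of $n$. Parts (ii) and (iii) follow.
\end{proof}

Because the constant in (i) is absolute, $\beta$ may depend on the number of Dykstra steps that we wish to reproduce.

\begin{corollary}\label{Cff}
Let $N\ge1$ be an integer and let $N^{-1/4}\le\eta\le1$. Put $\tau=\fl{\eta^2\sqrt N}$ and $L=\lceil\eta^2N\rceil$, and run (\ref{AAMR}) with $\alpha=1$, $\beta=\tau/(\tau+1)$ and $x_0=0$. Then the point
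\[
\hat y=\frac1L\sum_{k=N}^{N+L-1}y_{\fl{k/\tau}}
\]
uses only iterates $y_n$ with $n\le4\sqrt N/\eta^2$, and $\|\hat y-\xi_N\|\le C\eta d$.
\end{corollary}
\begin{proof}
The bound on $n$ follows from $L\le N$ and $\tau\ge\eta^2\sqrt N/2$. Since $\tau$ is a positive integer, Theorem \ref{Main1}(i) gives $\sum_k\|y_{\fl{k/\tau}}-\xi_k\|^2\le C\tau^2d^2$. So $\hat y$ is within $C\tau d/\sqrt L\le C\eta d$ of the mean of $\xi_N,\dots,\xi_{N+L-1}$. For $N\le k<N+L$, (\ref{mono}) and (\ref{sumrho}), applied to Dykstra's algorithm, give
\[
\|\xi_k-\xi_N\|^2\le(L-1)\sum_{j\ge N}\|\Delta\xi_j\|^2\le C(L-1)d^2/N\le C\eta^2d^2.\qedhere
\]
\end{proof}

\begin{remark}
Theorem \ref{Main1}(i) is optimal for every $(\alpha,\beta)$, apart from the value of $C$. Indeed, if $A=B=H$ and $q=0$, then $\xi_k=0$ and $y_n=(1-4\alpha\beta(1-\beta))^nx_0$, so the integral is at least $\|x_0\|^2/(8(1-\beta)^2)$. Example \ref{Exdisc} will show that $\tau$ cannot be replaced by any other factor. Note also that (ii) transfers the Boyle--Dykstra theorem to $\{y_n\}$, so $y_n\to u^*$ whether or not (\ref{CQ}) holds.
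\end{remark}

\begin{remark}
For two lines through the origin, Corollary \ref{Cff} reduces to the classical fact that $s^N$ can be approximated on $[0,1]$, to a fixed accuracy, by a polynomial of degree $O(\sqrt N)$ \cite{NR}. The corollary is a nonlinear version of that fact. The dual interpretation of Dykstra's algorithm is found in \cite{GM}. The linear interpolation of squared distances in Step 2 is borrowed from the error analysis of the implicit Euler scheme \cite{NSV}.
\end{remark}

\section{Convergence rate result}
We now determine the rate on a given problem. In this section, positive constants may depend on $A,B,q,x_0,\alpha,\beta$, but not on iteration indices or on $\delta$. The relevant geometric quantity is the gain from relaxing the constraint $u\in B$:
\[
\varphi(\delta)=d^2-\min\{\|u-q\|^2:u\in A,\ \dist(u,B)\le\delta\}\qquad(\delta\ge0).
\]
The function $\varphi$ is concave and nondecreasing, with $0=\varphi(0)\le\varphi\le d^2$. It is continuous at $0$, because every weak cluster point of the minimizers as $\delta\downarrow0$ lies in $A\cap B$. Put
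\[
g_t=\max_{\delta\ge0}\big(\varphi(\delta)-t\delta^2\big)\qquad(t>0).
\]
Then $d^2-g_t$ is the optimal value of (\ref{Pen}), and the unique maximizer is $\varepsilon_t=\dist(u_t,B)$.

\begin{lemma}\label{Lpen}
For $t>0$ and $\delta\ge0$,
\begin{equation}\label{tan}
\varphi(\delta)\le g_t-t\varepsilon_t^2+2t\varepsilon_t\delta,\qquad t\varepsilon_t^2\le g_t\le\varphi(\varepsilon_t).
\end{equation}
The functions $\varepsilon_t$ and $g_t$ are nonincreasing and tend to $0$, while $t\varepsilon_t$ and $tg_t$ are nondecreasing.
\end{lemma}
\begin{proof}
Optimality and concavity give $\varphi(\delta)\le\varphi(\varepsilon_t)+2t\varepsilon_t(\delta-\varepsilon_t)$, which is the first inequality. Taking $\delta=0$ gives $t\varepsilon_t^2\le g_t$. The bound $g_t\le\varphi(\varepsilon_t)$ is clear, and the limits follow. Adding the optimality inequalities for $s<t$ gives $(t\varepsilon_t-s\varepsilon_s)(\varepsilon_s-\varepsilon_t)\ge0$. Hence $\varepsilon_t\le\varepsilon_s$ and $t\varepsilon_t\ge s\varepsilon_s$. Finally, $g_t\le g_s$ by definition, and testing with $\delta=s\varepsilon_s/t$ gives $g_t\ge(s/t)g_s$ by concavity.
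\end{proof}

For $n\ge1$, define the mean iterate and the accumulated objective error by
\[
\bar y_n=\frac1n\sum_{k<n}y_k,\qquad S_n=\sum_{k<n}\big(d^2-\|y_k-q\|^2\big).
\]
Our second main result compares $n$ iterations with the penalty weight $n$.

\begin{theorem}\label{Main2}
Let $A\cap B\neq\emptyset$. For every run of (\ref{AAMR}), and in particular for Dykstra's algorithm, there are $c,C>0$ such that the following hold for $n\ge1$.
\begin{itemize}
\item[{\rm(i)}] $1+\|x_n\|\ \asymp\ 1+n\dist(\bar y_n,B)\ \asymp\ 1+n\varepsilon_n$.
\item[{\rm(ii)}] $c\,ng_n-C\le S_n\le C(1+ng_n)$.
\item[{\rm(iii)}] $\displaystyle r(x_n)\le\rho_n\le C\Big(\varepsilon_n+\frac1n\Big)$ and $\displaystyle\varepsilon_n\le\frac Cn\Big(1+\sum_{k<n}r(x_k)\Big)$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $s_n=1+\|x_n\|$ and $\delta_n=\dist(\bar y_n,B)$. We use (\ref{sumrho}) and (\ref{bdd}) throughout.

{\it Step 1: preliminary estimates.}
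The trajectory from $0$ satisfies $\|v(t_k)\|\le2\|v(t_n)\|$ for $k\le n$, by Lemma \ref{Lflow}(iv). Hence
\begin{equation}\label{past}
s_k+\|w_k\|\le Cs_n\qquad(k\le n).
\end{equation}
Summing (\ref{step}), and the corresponding identity for $\|x_{k+1}\|^2$, gives
\begin{equation}\label{sums}
\Big\|\sum_{k<n}p_k\Big\|\le Cs_n,\qquad\sum_{k<n}\pair{x_k}{p_k}=-\frac{\|x_n\|^2}{4\alpha\beta}+O(1).
\end{equation}
Since $\nabla f_A$ is Lipschitz, $f_A(x_{k+1})-f_A(x_k)=-2\alpha\beta\pair{y_k}{p_k}+O(\rho_k^2)$. Moreover, $f_A(x_n)=\pair{x_n}{y_n}-\frac12\|y_n\|^2=O(s_n)$. Therefore
\begin{equation}\label{yz}
\sum_{k<n}\big(\|y_k\|^2-\|z_k\|^2\big)=\sum_{k<n}\big(2\pair{y_k}{p_k}-\rho_k^2\big)=O(s_n).
\end{equation}
Put $m_k=\pair{w_k}{p_k}-\frac12\|y_k\|^2-\frac12\|z_k\|^2$. By (\ref{dual}), $y_k$ and $z_k$ attain the maxima defining $f_A(w_k)$ and $f_B(\gamma p_k-w_k)$. Thus, for all $y\in A$ and $z\in B$,
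\begin{equation}\label{test}
m_k+\gamma\pair{p_k}{z_k}\ge\pair{w_k}{y-z}+\gamma\pair{p_k}z-\tfrac12\|y\|^2-\tfrac12\|z\|^2.
\end{equation}

{\it Step 2: proof of (i) and (ii).}
Given $\delta\ge0$, let $y$ attain the minimum in the definition of $\varphi(\delta)$, and let $z=P_By$. Then
\[
\|y\|^2=d^2-\varphi(\delta),\quad\|y-z\|\le\min\{\delta,2d\},\quad\|z\|\le3d,\quad\|z\|^2\le\|y\|^2+4d\delta.
\]
The left side of (\ref{test}) equals $\sigma\pair{x_k}{p_k}-\gamma\rho_k^2-\frac12\|y_k\|^2-\frac12\|z_k\|^2$. Add $d^2$ to both sides and sum over $k<n$. By (\ref{past})--(\ref{yz}),
\[
S_n\ge n\varphi(\delta)+\frac\sigma{4\alpha\beta}\|x_n\|^2-Cs_n(1+n\delta).
\]
By Young's inequality, there is a constant $L\ge1$ such that the right side is at least $n\varphi(\delta)-Ln^2\delta^2+cs_n^2-C$. Maximizing over $\delta$ gives
\begin{equation}\label{low}
S_n\ge ng_{Ln}+cs_n^2-C.
\end{equation}
On the other hand, $\bar y_n\in A$, and the mean of $z_0,\dots,z_{n-1}$ lies in $B$. Convexity and (\ref{sums}) give
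\begin{equation}\label{up}
S_n\le n\big(d^2-\|\bar y_n\|^2\big)\le n\varphi(\delta_n),\qquad n\delta_n\le Cs_n.
\end{equation}
Combine (\ref{low}) and (\ref{up}) with (\ref{tan}) for $t=Ln$. The terms $ng_{Ln}$ cancel, leaving
\[
L(n\varepsilon_{Ln})^2+cs_n^2\le2L(n\varepsilon_{Ln})(n\delta_n)+C.
\]
Dropping $cs_n^2$ gives $1+n\varepsilon_{Ln}\le C(1+n\delta_n)\le Cs_n$. Dropping the first term instead, and using $n\delta_n\le Cs_n$, gives $s_n\le C(1+n\varepsilon_{Ln})$. Since $\varepsilon_n/L\le\varepsilon_{Ln}\le\varepsilon_n$, this proves (i).

The lower bound in (ii) follows from (\ref{low}) and $g_{Ln}\ge g_n/L$. For the upper bound, use
\[
n\varphi(\delta_n)\le ng_n+(n\delta_n)^2,\qquad(n\delta_n)^2\le C(1+n^2\varepsilon_n^2)\le C(1+ng_n).
\]

{\it Step 3: proof of (iii).}
The second estimate follows from (i), since $n\delta_n\le\sum_{k<n}r(x_k)$. For the first, take $(y,z)=(y_j,z_j)$ in (\ref{test}):
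\begin{equation}\label{mk}
m_k-m_j\ge\pair{p_j}{w_k-w_j}+\gamma\pair{p_k}{z_j-z_k}.
\end{equation}
Let $\vartheta_k=\rho_k^2-\rho_{k+1}^2$. By (\ref{mono}), the numbers $\|\Delta y_k\|^2$, $\|\Delta p_k\|^2$ and $\pair{\Delta y_k}{\Delta w_k}$ are $O(\vartheta_k)$. So are
\[
h\pair{p_k}{\Delta y_k}=-\pair{\Delta y_k}{\Delta w_k}-\gamma\|\Delta y_k\|^2
\quad\mbox{and}\quad
2\pair{p_k}{\Delta p_k}=-\vartheta_k-\|\Delta p_k\|^2,
\]
and hence also $\pair{p_k}{\Delta z_k}$. Thus (\ref{mk}) with $j=k+1$ gives
\[
m_k-m_{k+1}\ge\pair{p_k+\Delta p_k}{hp_k+\gamma\Delta y_k}+\gamma\pair{p_k}{\Delta z_k}\ge h\rho_k^2-C\vartheta_k.
\]
For $j<n$, (\ref{mk}) with $k=n$ and (\ref{past}) give $m_j-m_n\le C\rho_js_n$. Summing over $j\le k<n$, we obtain
\[
h(n-j)\rho_n^2\le C\rho_js_n+C\rho_j^2\le C\rho_js_n.
\]
Take $j=\fl{n/2}$ and put $\kappa_n=(n+1)\rho_n/s_n$. Since $s_j\le Cs_n$, we get $\kappa_n^2\le C\kappa_{\fl{n/2}}$ for $n\ge1$. By induction, $\kappa_n\le\max\{\kappa_0,C\}$. Hence $\rho_n=O(s_n/n)$, and (i) completes the proof.
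\end{proof}

The theorem shows that the constraint qualification is itself a statement about the rate.

\begin{corollary}\label{CCQ}
For any run of (\ref{AAMR}), the following are equivalent:
\begin{itemize}
\item[{\rm(a)}] condition (\ref{CQ}) holds;
\item[{\rm(b)}] $\varphi(\delta)=O(\delta)$ as $\delta\downarrow0$;
\item[{\rm(c)}] $\{S_n\}$ is bounded;
\item[{\rm(d)}] $\dist(\bar y_n,B)=O(1/n)$.
\end{itemize}
If they fail, then $S_n\to\infty$, $n\dist(\bar y_n,B)\to\infty$ and $\sum_nr(x_n)=\infty$. In particular, $\{A,B\}$ has the strong CHIP if and only if {\rm(d)} holds for every $q$.
\end{corollary}
\begin{proof}
Suppose that $-u^*=n_A+n_B$ with $n_A\in N_A(u^*)$ and $n_B\in N_B(u^*)$. For $y\in A$,
\[
d^2-\|y\|^2\le2\pair{n_A+n_B}{y-u^*}\le2\pair{n_B}{y-P_By}\le2\|n_B\|\dist(y,B).
\]
So (a) implies (b). Under (b), $\{ng_n\}$ is bounded, which is equivalent to (c) by Theorem \ref{Main2}(ii). Since $(n\varepsilon_n)^2\le ng_n$, (c) implies (d) by Theorem \ref{Main2}(i). Under (d), $\{x_n\}$ is bounded, and (a) follows from (T2) and (T1). If the conditions fail, the nondecreasing sequence $\{n\varepsilon_n\}$ tends to infinity, and the remaining claims follow from the theorem.
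\end{proof}

Slower power rates have a similar characterization.

\begin{corollary}\label{CH}
Let $0<\eta<1$ and $\kappa=1/(2-\eta)$. For any run of (\ref{AAMR}):
\begin{itemize}
\item[{\rm(i)}] $r(x_n)=O(n^{-\kappa})$ if and only if $\varphi(\delta)=O(\delta^\eta)$.
\item[{\rm(ii)}] If $\varphi(\delta)\asymp\delta^\eta$, then
\[
\rho_n\asymp\frac1n\sum_{k<n}r(x_k)\asymp\dist(\bar y_n,B)\asymp n^{-\kappa},\qquad
\frac{S_n}n\asymp n^{-\eta\kappa},\qquad\|x_n\|\asymp n^{1-\kappa}.
\]
\end{itemize}
\end{corollary}
\begin{proof}
Note that $1/2<\kappa<1$ and $2\kappa-1=\eta\kappa$.

(i) If $\varphi(\delta)=O(\delta^\eta)$, then $n\varepsilon_n^2\le\varphi(\varepsilon_n)$ gives $\varepsilon_n=O(n^{-\kappa})$, and Theorem \ref{Main2}(iii) applies. Conversely, if $r(x_n)=O(n^{-\kappa})$, the same part of the theorem gives $\varepsilon_n=O(n^{-\kappa})$. Since $g_n-g_{2n}\le n\varepsilon_n^2$ and $g_t\to0$, a dyadic summation gives $g_n=O(n^{1-2\kappa})$. Now use $\varphi(\delta)\le g_n+n\delta^2$ with $n=\lceil\delta^{-1/\kappa}\rceil$.

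(ii) The definition of $g_n$ gives $g_n\asymp n^{-\eta\kappa}$, and then (\ref{tan}) gives $\varepsilon_n\asymp n^{-\kappa}$. Theorem \ref{Main2} yields everything except the lower bound for $\rho_n$. For an integer $L\ge2$ and all large $n$, monotonicity and Theorem \ref{Main2}(iii) give
\[
Ln\rho_n\ge\sum_{k<Ln}\rho_k-\sum_{k<n}\rho_k\ge(cL^{1-\kappa}-C)\,n^{1-\kappa},
\]
with $c$ and $C$ independent of $L$. It suffices to take $L$ large.
\end{proof}

\begin{remark}
If $A$ and $B$ are semialgebraic subsets of a Euclidean space, then $\varphi$ is semialgebraic. So either $\varphi=0$, or $\varphi(\delta)\asymp\delta^\eta$ for a rational $\eta\in(0,1]$. Corollary \ref{CH}(ii) therefore covers every such problem for which (\ref{CQ}) fails.
\end{remark}

\begin{example}
The following matrix approximation problem is modeled on an example of Sturm \cite{Sturm}. Let $H$ be the space of symmetric $N\times N$ matrices with the Frobenius norm, where $N\ge2$. Let $B$ be the positive semidefinite cone, and let
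\[
A=\{X:X_{11}=0,\ X_{NN}=1,\ X_{jj}=X_{j-1,N}\ (2\le j\le N-1)\}.
\]
With matrix units $E_{ij}$, we have $A\cap B=\{E_{NN}\}$. For $q=E_{NN}+E_{N-1,N}+E_{N,N-1}$,
\[
d^2-\|X-q\|^2=4X_{N-1,N}-\|X-E_{NN}\|^2.
\]
If $X\in A$ and $\dist(X,B)\le\delta\le1$, then $X+\delta I\in B$. So $X_{jN}^2\le2(X_{jj}+\delta)$ for $j<N$, and induction gives $|X_{jN}|\le4\delta^{2^{-j}}$. Conversely, let $\zeta_j=\delta^{2^{-j}}$ for $j<N$ and $\zeta_N=1$. Then $\zeta\zeta^{T}-\delta E_{11}$ lies in $A$ and is within $\delta$ of $B$. Hence $\varphi(\delta)\asymp\delta^\eta$ with $\eta=2^{1-N}$. For Dykstra's algorithm and for every run of the AAMR method, we conclude that
\[
\rho_n\asymp\frac1n\sum_{k<n}r(x_k)\asymp n^{-2^{N-1}/(2^N-1)},\qquad\frac{S_n}n\asymp n^{-1/(2^N-1)}.
\]
By (\ref{sumrho}), the estimate $r(x_n)=o(1/\sqrt n)$ of \cite{M} remains valid without (\ref{CQ}). Since $N$ is arbitrary, its exponent is the best possible in that generality.
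\end{example}

\begin{example}\label{Exdisc}
The comparison with (\ref{flow}) can also identify the leading constant. Let $A$ and $B$ be the unit discs in $\mathbb R^2$ with centers $(0,1)$ and $(0,-1)$, and let $q=(1,0)$, so that $u^*=0$. By symmetry, the trajectory from $0$ for the sets $A-q$ and $B-q$ is $v(t)=(0,-\lambda(t))$, where
\[
\dot\lambda=2-\frac{2(1+\lambda)}{\sqrt{1+(1+\lambda)^2}}.
\]
Thus $\lambda\to\infty$, $\dot\lambda\sim\lambda^{-2}$ and $\lambda(t)\sim(3t)^{1/3}$. It follows that $\|P_A(q+v(t))\|\sim(3t)^{-1/3}$ and $\|\pi(t)\|=O(t^{-2/3})$. By (\ref{bdd}) and Theorem \ref{Main2}, $\rho_n=O(n^{-2/3})$. So (\ref{point}) gives $\|y_n-P_A(q+v(t_n))\|=o(n^{-1/3})$. For all $\alpha$, $\beta$ and $x_0$, we obtain
\[
\|y_n-u^*\|\sim\Big(\frac{1-\beta}{6\alpha\beta\,n}\Big)^{1/3},\qquad\|\xi_k-u^*\|\sim(6k)^{-1/3}.
\]
In particular, $\sum_n\|y_n-\xi_{\fl{\tau'n}}\|^2=\infty$ for every positive $\tau'\ne\tau$.
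\end{example}

\section{Norm convergence result}
Under (\ref{CQ}), $\{x_n\}$ converges weakly for all $\alpha\in(0,1]$ and $\beta\in(0,1)$, by (T1), (T3) and (\ref{sumrho}). To decide whether it converges in norm, we need the following theorem of Hundal.

\begin{proposition}{\rm(\cite{Hundal}; see also \cite{BMR})}\label{PH}
There are a closed hyperplane $V\subset\ell^2$ through the origin, a closed convex cone $K\subset\ell^2$ and a point $\zeta_0\in V$ such that the sequence $\zeta_{n+1}=P_VP_K\zeta_n$ converges weakly to $0$ but not in norm.
\end{proposition}

Our third main result is the following.

\begin{theorem}\label{Main3}
\begin{itemize}
\item[{\rm(i)}] Suppose that (\ref{CQ}) holds, and fix $\alpha\in(0,1]$ and $\beta\in(0,1)$. Then $\{x_n\}$ converges in norm for every $x_0$ if and only if every trajectory of (\ref{flow}) converges in norm. In particular, this property does not depend on $(\alpha,\beta)$.
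\item[{\rm(ii)}] There are closed convex cones $A,B$ in a separable Hilbert space with ${\rm int}A\cap{\rm int}B\neq\emptyset$, and a point $q$, with the following property. For every $\alpha\in(0,1]$ and $\beta\in(0,1)$, there is a nonempty open set of starting points from which $\{x_n\}$ converges weakly but not in norm. Dykstra's correction terms $\{\nu_k\}$ also converge weakly but not in norm.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $w^*$ correspond to a fixed point of $T$. By (\ref{dual}), $P_Aw^*=P_B(-w^*)\in A\cap B$. Hence $0\le F(w^*)=d^2-\|P_Aw^*\|^2\le0$. Convexity now gives
\[
F(u)\le\|\nabla F(u)\|\,\|u-w^*\|\qquad(u\in H).
\]
Every trajectory $v$ is bounded, by Lemma \ref{Lflow}(iii) with $\tilde v\equiv w^*$, and $\pi(t)\to0$. Hence $F(v(t))\to0$. Likewise, every sequence $\{w_n\}$ is bounded, and $\|\nabla F(w_n)\|\le\sigma\rho_n\to0$ by (\ref{dual}). Hence $F(w_n)\to0$.

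If an iteration and a trajectory both start at $w_0=v(0)=u$, Proposition \ref{Pcomp} gives
\begin{equation}\label{same}
\sup_{t\ge0}\|w_{\fl{t/h}}-v(t)\|\le C\sigma\sqrt{F(u)}
\end{equation}
with an absolute constant $C$. Recall that every $w_0\in H$ comes from some $x_0$, and that $\{x_n\}$ converges in norm if and only if $\{w_n\}$ does.

Suppose that all iterations converge in norm, and let $v$ be a trajectory. Applying (\ref{same}) with $u=v(s)$ gives
\[
\limsup_{t,t'\to\infty}\|v(t)-v(t')\|\le2C\sigma\sqrt{F(v(s))}.
\]
Letting $s\to\infty$ shows that $v$ converges. Conversely, suppose that all trajectories converge in norm. Applying (\ref{same}) with $u=w_j$ gives
\[
\limsup_{n,n'\to\infty}\|w_n-w_{n'}\|\le2C\sigma\sqrt{F(w_j)}.
\]
Letting $j\to\infty$ shows that $\{w_n\}$ converges.

(ii) Take $V$, $K$ and $\{\zeta_n\}$ from Proposition \ref{PH}. By scaling, we may assume that $\|\zeta_0\|\le1/2$. Then $\|\zeta_n\|\le1/2$ and $\|P_K\zeta_n\|\le1/2$ for all $n$. In $H=\ell^2\times\mathbb R\times\mathbb R$, consider the closed convex cones
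\[
K_1=\{(u,s,0):u\in K,\ \|u\|\le s\},\qquad K_2=\{(u,0,s):u\in V,\ \|u\|\le s\}.
\]
Let $A$ and $B$ be their polar cones, and let $q=(\zeta_0,1,1)$. Both $A$ and $B$ contain every $(u,s,s')$ with $\max\{s,s'\}\le-\|u\|$. Thus $(0,-1,-1)\in{\rm int}A\cap{\rm int}B$.

By Moreau's decomposition, $I-P_A=P_{K_1}$ and $I-P_B=P_{K_2}$. So (\ref{Dyk}) becomes
\[
\nu_{k+1}=P_{K_2}\big(q-P_{K_1}(q-\nu_k)\big).
\]
Suppose that the first two components of $q-\nu_k$ are $(\zeta_k,1)$, as is the case for $k=0$. The projection of $q-\nu_k$ onto the larger set $K\times\mathbb R\times\{0\}$ is $(P_K\zeta_k,1,0)$. This point lies in $K_1$, so it equals $P_{K_1}(q-\nu_k)$. In the same way, since $\|\zeta_0-\zeta_{k+1}\|\le1$,
\[
\nu_{k+1}=P_{K_2}(\zeta_0-P_K\zeta_k,0,1)=(\zeta_0-\zeta_{k+1},0,1).
\]
By induction this holds for all $k$. Hence $\{\nu_k\}$ converges weakly but not in norm.

Now $\{-\nu_k\}$ is a bounded AAMR sequence with $(\alpha,\beta)=(1,1/2)$, so (\ref{CQ}) holds by (T2) and (T1). By (i), norm convergence fails from some starting point for every $(\alpha,\beta)$. Since $T$ is nonexpansive, the starting points with norm convergent orbits form a closed set. Its complement is therefore open and nonempty.
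\end{proof}

\begin{remark}
The idea of transferring a counterexample between an iteration and a gradient flow was used by G\"uler \cite{Guler} for the proximal point algorithm. For the Douglas--Rachford algorithm, which corresponds to the excluded value $\beta=1$, failure of norm convergence was shown in \cite{BuiC} for monotone operators and in \cite{BLW} for normal cones.
\end{remark}

\section{Conclusion}
For intersecting closed convex sets, the parameters of the AAMR method act asymptotically as a change of time by the factor $\alpha\beta/(1-\beta)$. Up to a square summable error, every run follows the path of Dykstra's algorithm. The rate along this path is governed from both sides by the quadratic penalty problem, and the constraint qualification holds exactly when the mean iterates approach $B$ at the rate $O(1/n)$. The weak convergence of $\{x_n\}$ cannot be improved to norm convergence for any choice of parameters.

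Our lower bound for $r(x_n)$ concerns its averages. For single iterates we have a lower bound only for $\rho_n$, under the power law of Corollary \ref{CH}(ii). We do not know whether the pointwise exponent $1/4$ in Theorem \ref{Main1}(ii) is optimal, and we have not treated disjoint sets.

\begin{thebibliography}{99}
\bibitem{AC} F. J. Arag\'on Artacho and R. Campoy, A new projection method for finding the closest point in the intersection of convex sets, Comput. Optim. Appl. 69 (2018), 99--132. Numbering follows arXiv:1605.07421 (2017 version).
\bibitem{AC2} F. J. Arag\'on Artacho and R. Campoy, Optimal rates of linear convergence of the averaged alternating modified reflections method for two subspaces, Numer. Algorithms 82 (2019), 397--421.
\bibitem{ACT} F. J. Arag\'on Artacho, R. Campoy and M. K. Tam, Strengthened splitting methods for computing resolvents, Comput. Optim. Appl. 80 (2021), 549--585.
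\bibitem{BC} H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
\bibitem{BMR} H. H. Bauschke, E. Matou\v skov\'a and S. Reich, Projection and proximal point methods: convergence results and counterexamples, Nonlinear Anal. 56 (2004), 715--738.
\bibitem{BD} J. P. Boyle and R. L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, Lecture Notes in Statistics 37, Springer, 1986, 28--47.
\bibitem{Brezis} H. Br\'ezis, Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.
\bibitem{BP} F. E. Browder and W. V. Petryshyn, The solution by iteration of nonlinear functional equations in Banach spaces, Bull. Amer. Math. Soc. 72 (1966), 571--575.
\bibitem{BuiC} M. N. B\`ui and P. L. Combettes, The Douglas--Rachford algorithm converges only weakly, SIAM J. Control Optim. 58 (2020), 1118--1120.
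\bibitem{BLW} M. N. B\`ui, H. Luo and X. Wang, The Douglas--Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147.
\bibitem{DY} D. Davis and W. Yin, Faster convergence rates of relaxed Peaceman--Rachford and ADMM under regularity assumptions, Math. Oper. Res. 42 (2017), 783--805.
\bibitem{DH} F. Deutsch and H. Hundal, The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case, Numer. Funct. Anal. Optim. 15 (1994), 537--565.
\bibitem{GM} N. Gaffke and R. Mathar, A cyclic projection algorithm via duality, Metrika 36 (1989), 29--54.
\bibitem{Guler} O. G\"uler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991), 403--419.
\bibitem{Hundal} H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35--61.
\bibitem{M} S. Matsushita, Convergence analysis of variants of the averaged alternating modified reflections method, arXiv:1609.00862.
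\bibitem{MZ} W. M. Moursi and Y. Zinchenko, A note on the equivalence of operator splitting methods, arXiv:1806.03353.
\bibitem{NR} D. J. Newman and T. J. Rivlin, Approximation of monomials by lower degree polynomials, Aequationes Math. 14 (1976), 451--455.
\bibitem{NSV} R. H. Nochetto, G. Savar\'e and C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, Comm. Pure Appl. Math. 53 (2000), 525--589.
\bibitem{Opial} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591--597.
\bibitem{Pang} C. H. J. Pang, Dykstra splitting and an approximate proximal point algorithm for minimizing the sum of convex functions, arXiv:1709.09499.
\bibitem{RLY} E. K. Ryu, Y. Liu and W. Yin, Douglas--Rachford splitting and ADMM for pathological convex optimization, arXiv:1801.06618.
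\bibitem{Sturm} J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000), 1228--1248.
\bibitem{Tib} R. J. Tibshirani, Dykstra's algorithm, ADMM, and coordinate descent: connections, insights, and extensions, arXiv:1705.04768.
\bibitem{WP} X. Wang and T. K. Pong, Convergence rate analysis of a Dykstra-type projection algorithm, arXiv:2301.03026.
\end{thebibliography}

\end{document}
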